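# Optimal Convergence Rates of Kernel Methods for the Principal Eigenfunctions of the Koopman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal Koopman eigenfunctions of a hyperbolic equilibrium can be computed by kernel collocation of a first-order partial differential equation (PDE). The error estimate of Lee, Hamzi, Hou, Owhadi, Santin and Vaidya for this method is conditional on a stability inequality. We show that this inequality fails, and we prove a weighted replacement that covers sinks, sources, saddles and complex eigenvalues.

For solutions in $W_2^{m+1}$ and points with fill distance $\rho$, we obtain the uniform error $\rho^{m+1-d/2-\kappa}$, where $\kappa\ge1$ is a ratio of real parts of eigenvalues. This order is exact for quasi-uniform points at sinks and sources whose slowest eigenvalues are semisimple. We then determine the best order attainable with $N$ points in every $L_p$ norm, up to a logarithm for at most one $p$. It is attained by sampling along trajectories and is strictly faster than the conditional rate. In $L_2$, the order $N^{-m/d}$ improves to $N^{-(m+1)/(d+1/\omega)}$, where $\omega=m-(d-1)/2$. At saddles, where eigenfunctions are not unique, the error is the distance to the set of exact eigenfunctions.

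## 1 Introduction

The Koopman operator describes a nonlinear system through its linear action on observables. Near a hyperbolic equilibrium, its principal eigenfunctions give linearizing coordinates, and their zero sets describe the stable and unstable manifolds [1]. For attracting equilibria, Kvalheim and Revzen [2] proved existence and uniqueness under nonresonance and spectral spread conditions. Deka, Narayanan and Vaidya [3] separated an eigenfunction into a linear part and a remainder, and expressed the remainder as an integral along trajectories.

Kernel collocation for differential operators along a flow was analyzed by Giesl and Wendland [4]. Lee et al. [5] applied it to the PDE $Dh=-w^\top G$ for the remainder $h$, where $D=f\cdot\nabla-\lambda$. Their main result [5, Theorem 6] is
$$\|h-h_Z^*\|_{L_p(\Omega)}\le C\rho^{\,m-d(1/2-1/q)_+}\|h\|_{\mathcal H},\tag{1}$$
where $\rho$ is the fill distance of the collocation set $Z$ and $\mathcal H\hookrightarrow W_2^{m+1}(\Omega)$. It is obtained by applying to $u=h-h_Z^*$ the inequality
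$$\|u\|_{L_p}\le C\big(\|Du\|_{L_q}+|u(0)|+|\nabla u(0)|\big).\tag{2}$$
Both statements are used again for sinks in [6]. Other recent work constructs kernels adapted to transport equations [7], and proves convergence of collocation to a minimum-norm solution, without a rate, when the PDE has several solutions [8].

Inequality (2) fails on $W_2^{m+1}(\Omega)$ for all $p$ and $q$ (Proposition 1). We give an error analysis of the same method that assumes no stability bound. Its hypotheses are that $f\in C^{m+1}$, that the domain isolates the equilibrium, that $m$ exceeds an explicit threshold, and that finitely many resonances are absent. For planar saddles it applies to every $m\ge2$ with no resonance condition.

Theorem 2 treats arbitrary points. It proves the exponent in (1) with $q=\infty$ for a slowest stable or unstable eigenvalue, in the semisimple case. It also shows that faster eigenvalues of a sink or source have a lower order on quasi-uniform points.

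Our main result, Theorem 3, shows that well-placed points do better than (1). With $\theta=(1/2-1/p)_+$ and $\omega=m-(d-1)/2$, the optimal error for $N$ points has order $N^{-\gamma_p}$, where
$$\gamma_p=\min\left\{\frac{m+1}{d}-\theta,\ \ \frac{m+1-(d-1)\theta}{d+1/\omega}\right\}.\tag{3}$$
A logarithmic gap remains when the two entries coincide. Since $\rho\gtrsim N^{-1/d}$, estimate (1) with $q=p$ gives at best the exponent $m/d-\theta$, which is always strictly smaller than $\gamma_p$.

Several ingredients are classical. Integration along orbits appears in [3], and splitting the data into forward and backward parts belongs to the proofs of Sternberg's theorem [9]. The ratio $\kappa$ plays the role of the spectral spread of [2]. We also use sampling inequalities [10], Whitney's constructions [11], unions of anisotropic grids in the spirit of Smolyak, and lower bounds by functions with zero data (see [12]).

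Section 2 fixes the dynamical setting. Section 3 describes the method and the sampling design. The estimates are proved in Section 4 and illustrated in Section 5.

## 2 Preliminaries on the Koopman Operator

### 2.1 Principal Eigenfunctions and their Decomposition

Let $s_t$ be the flow of $\dot x=f(x)$. The Koopman operators are $\psi\mapsto\psi\circ s_t$, and their eigenfunctions solve $f\cdot\nabla\phi=\lambda\phi$. We assume throughout:

- **(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain containing $0$. The field $f$ is $C^{m+1}$ near $\overline\Omega$, for an integer $m>d/2$.
- **(A2)** The origin is a hyperbolic equilibrium, and it is the only complete orbit contained in $\overline\Omega$.

Condition (A2) holds on small neighborhoods of any hyperbolic equilibrium. It also holds whenever $\overline\Omega$ lies in the basin of a sink at $0$. We extend $f$ to a compactly supported $C^{m+1}$ field, and write
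$$\sigma=m+1,\qquad n=d-1,\qquad \mu=\sigma-\tfrac d2>1,\qquad \omega=\mu-\tfrac12,\qquad H^\sigma=W_2^\sigma .$$
Functions may be complex-valued, and $|\cdot|_{H^\sigma}$ is the top-order seminorm. The distance in $L_p(\Omega)$ is denoted by $\operatorname{dist}_p$. Constants in $\lesssim$ depend only on $f,\lambda,\Omega$ and the fixed exponents.

Let $E$ be the Jacobian of $f$ at $0$, let $G(x)=f(x)-Ex$, and let $w^\top E=\lambda w^\top$ with $w\ne0$. Then $\phi=w^\top x+h$ is a principal eigenfunction if
$$Dh:=f\cdot\nabla h-\lambda h=-w^\top G\ \text{ in }\Omega,\qquad h(0)=0,\qquad\nabla h(0)=0.\tag{4}$$
Let $\mathcal S$ be the set of solutions in $H^\sigma(\Omega)$. If it is nonempty, it is a translate of
$$\mathcal N=\{u\in H^\sigma(\Omega):Du=0,\ u(0)=0,\ \nabla u(0)=0\}.$$

### 2.2 Spectral Conditions and Exit Times

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $E$. Let $a_+$ be the smallest positive real part among them if the eigenvalues attaining it are semisimple, and any smaller positive number otherwise. If no real part is positive, put $a_+=1$. Define $a_-$ in the same way from $-E$. Set
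$$\eta_p=\operatorname{Re}\lambda+\frac{\operatorname{tr}E}{p},\qquad \kappa_p=\max\Big\{1,\ \frac{\eta_p}{a_+}-\frac dp,\ -\frac{\eta_p}{a_-}-\frac dp\Big\}.$$
In particular, $\kappa:=\kappa_\infty=|\operatorname{Re}\lambda|/a_\pm$, where the sign is that of $\operatorname{Re}\lambda$. Our spectral condition is:

- **(R$_p$)** $\mu>\kappa_p$, and $\lambda\ne\sum_i\alpha_i\lambda_i$ for all $\alpha\in\mathbb N_0^d$ with $2\le|\alpha|\le\kappa_p$.

We speak of the *nodal case* if $0$ is a sink and $\Omega$ is forward invariant, or $0$ is a source and $\Omega$ is backward invariant. In that case $\kappa_p\ge\kappa$, so (R$_p$) implies (R$_\infty$).

Using a rescaled real Jordan form, we choose coordinates $x=(x_+,x_-)$ in which $E=\operatorname{diag}(E_+,E_-)$ and $\pm\langle E_\pm x_\pm,x_\pm\rangle\ge a_\pm|x_\pm|^2$. This changes only constants.

**Lemma 1.** *There are a compact neighborhood $K$ of $\overline\Omega$ and a constant $C_1$ such that, with $T_\pm(x)=a_\pm^{-1}\log(C_1/|x|)$, the open sets*
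$$O_\pm=\{x\neq0: s_{\pm t}(x)\notin K\text{ for some }0\le t<T_\pm(x)\}$$
*cover $K\setminus\{0\}$. If $s_t(x)\in K$ for $0\le t\le T$, then*
$$|s_t(x)|\le C_1\big(e^{-a_-t}+e^{-a_+(T-t)}\big),\qquad \det\nabla s_T(x)\asymp e^{T\operatorname{tr}E}.\tag{5}$$

*Proof.* Put $\|x\|=\max(|x_+|,|x_-|)$ and fix a small $r_0$. Where $|x_+|\ge|x_-|$ and $0<\|x\|\le r_0$, we have
$$\tfrac{d}{dt}|x_+|\ge a_+|x_+|-C|x_+|^2\ge\tfrac12a_+|x_+|.$$
On the boundary of this cone, $|x_-|$ decreases. An orbit starting in the cone therefore reaches $\{\|\cdot\|=r_0\}$ within time $a_+^{-1}\log(1/|x|)+C$. In the opposite cone the same holds backward in time, with $a_-$.

In particular, every nonzero orbit meets $\{\|\cdot\|\ge r_0\}$. If arbitrarily small neighborhoods of $\overline\Omega$ contained nonzero complete orbits, a limit of such points would contradict (A2). Hence some compact neighborhood $K$ contains no nonzero complete orbit.

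For $x$ close enough to $0$, the orbit leaves $K$ within a bounded additional time after reaching $\{\|\cdot\|=r_0\}$. Otherwise, letting $x\to0$, we would obtain points of this sphere whose orbits stay in $K$ for arbitrarily long times in both directions. A limit point would lie on a complete orbit in $K$. By the same compactness argument, points bounded away from $0$ leave $K$ in bounded time in at least one direction. This proves the covering property.

Applying it at $s_t(x)$ gives the first bound in (5). Thus $\int_0^T|s_t(x)|\,dt\lesssim1$, and Liouville's formula gives the second. ∎

## 3 RKHS-based Computational Framework

### 3.1 Collocation and its Worst-Case Error

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with $\|u\|_{H^\sigma(\Omega)}\le C_e\|u\|_{\mathcal H}$. As in (1), suppose that (4) has a solution $h\in\mathcal H$. For a finite set $Z\subset\Omega$, the approximation of [5] is
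$$h_Z^*=\operatorname{argmin}\{\|g\|_{\mathcal H}: g(0)=0,\ \nabla g(0)=0,\ Dg=-w^\top G\text{ on }Z\}.$$
Define
$$\mathcal N_Z=\{u\in H^\sigma(\Omega):Du|_Z=0,\ u(0)=0,\ \nabla u(0)=0\},$$
$$\mathcal E_p(Z)=\sup\{\operatorname{dist}_p(u,\mathcal N):u\in\mathcal N_Z,\ \|u\|_{H^\sigma}\le1\}.$$
The function $h-h_Z^*$ is the orthogonal projection of $h$ onto $\mathcal H\cap\mathcal N_Z$. Therefore
$$\operatorname{dist}_p(h_Z^*,\mathcal S)\le C_e\,\mathcal E_p(Z)\,\|h\|_{\mathcal H}.\tag{6}$$
Conversely, if $u\in\mathcal N_Z$, then $u$ and $-u$ produce the same data. Thus $\mathcal E_p(Z)$ bounds from below the worst-case error, over the unit ball of $H^\sigma$, of every method that recovers $u$ modulo $\mathcal N$ from $u(0)$, $\nabla u(0)$ and $Du|_Z$.

### 3.2 Flow Boxes

Fix a small $c>0$. A Whitney covering of $\Omega\setminus\{0\}$ provides centers $x_b$ and lengths $\ell_b=c\operatorname{dist}(x_b,\partial\Omega\cup\{0\})<1$ such that the balls $B_b=B(x_b,d\ell_b)$ have bounded overlap. It also provides a smooth partition of unity $\chi_b$, supported in $B(x_b,\ell_b/4)$, with $|\nabla\chi_b|\lesssim\ell_b^{-1}$. We take $cd\le1/2$.

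Write the points of $Q=(0,1)^d$ as $(t,y)\in(0,1)\times(0,1)^n$, and let $y_0$ be the center of $(0,1)^n$. Choose a linear isometry $\iota_b:\mathbb R^n\to f(x_b)^\perp$, and put
$$\tau_b=\ell_b/|f(x_b)|,\qquad \Phi_b(t,y)=s_{\tau_b(t-1/2)}\big(x_b+\ell_b\iota_b(y-y_0)\big).$$
By (A2), $|f(x)|\asymp|x|$ on $\overline\Omega$. Hence the field $f(x_b+\ell_b\,\cdot)/|f(x_b)|$ is $O(c)$-close to a constant unit field in $C^\sigma(B(0,d))$, and $(\Phi_b-x_b)/\ell_b$ is $O(c)$-close in $C^\sigma$ to a rigid motion. For small $c$, $\Phi_b$ is a diffeomorphism onto a set $V_b$ with $\operatorname{supp}\chi_b\subset V_b\subset B_b$.

Fix $R>0$ with $B(0,4R)\subset\Omega$. The *level* of a box is the integer $j\ge1$ with $2^{-j}\le\ell_b<2^{1-j}$.

- A box is *inner* if $|x_b|\le R$. Then $\ell_b\asymp|x_b|$ and $\tau_b\asymp1$. There are $O(1)$ inner boxes per level.
- Otherwise it is *outer*, and $\tau_b\asymp\ell_b$. Since $\partial\Omega$ is Lipschitz, there are $O(2^{jn})$ outer boxes of level $j$.

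For $u\in H^\sigma(\Omega)$, set $U_b=e^{-\lambda\tau_bt}\,u\circ\Phi_b$. Then
$$\partial_tU_b=\tau_be^{-\lambda\tau_bt}(Du)\circ\Phi_b.\tag{7}$$
Scaling and the chain rule give
$$|U_b|_{H^\sigma(Q)}\lesssim\begin{cases}\|u\|_{L_\infty(B_b)}+\ell_b^\mu|u|_{H^\sigma(B_b)},&b\text{ inner},\\ \ell_b^\mu\|u\|_{H^\sigma(B_b)},&b\text{ outer}.\end{cases}\tag{8}$$
For the second line we used $\tau_b\lesssim\ell_b$ and $|\partial^\alpha\Phi_b|\lesssim\ell_b^{|\alpha|}$.

### 3.3 Sampling along Trajectories

Let $A_i$ denote averaging in $t$ over the dyadic intervals of length $2^{-i}$. Put $\operatorname{osc}_pU=\|U-A_0U\|_{L_p(Q)}$. Call $p$ *critical* if the two entries in (3) are equal. There is at most one such $p$, and it exceeds $2$. Define
$$\varepsilon_p(N)=\begin{cases}N^{-\gamma_p},&p\text{ not critical},\\ N^{-\gamma_p}(1+\log N)^{1+2\gamma_p},&p\text{ critical}.\end{cases}$$

**Lemma 2.** *For each integer $N\ge1$ there is a set $X_N\subset Q$ of $O(N)$ points with the following property. If $2\le p\le\infty$, $U\in H^\sigma(Q)$ and $\partial_tU=0$ on $X_N$, then*
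$$\operatorname{osc}_pU\lesssim\varepsilon_p(N)\,|U|_{H^\sigma(Q)}.$$

*Proof.* By homogeneity it suffices to treat $|U|_{H^\sigma}\le1$.

**Step 1: One anisotropic grid.** Let $M\ge L\ge1$ be integers. Let $Y_L$ be the midpoint grid in $(0,1)^n$ with $\sigma L$ points per direction. Let $X(M,L)$ be the product of the midpoint grid of $\sigma M$ times with $Y_L$. Suppose that $\partial_tU=0$ on $X(M,L)$.

Cut each line $(0,1)\times\{y\}$, $y\in Y_L$, into $M$ equal segments. Surround each segment by a box $B$ of transverse side $1/(\sigma M)$. These boxes are disjoint and lie in $Q$.

By the Bramble–Hilbert lemma and $m>d/2$, $\partial_tU$ is uniformly within $CM^{d/2-m}|U|_{H^\sigma(B)}$ of a polynomial of degree less than $m$ on $B$. Since $\partial_tU$ has $\sigma$ equispaced zeros on the segment, that polynomial, and hence $\partial_tU$, obeys the same bound there. Squaring, integrating and summing, we get
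$$\sum_{y\in Y_L}\|\partial_tU(\cdot,y)\|_{L_2(0,1)}^2\lesssim M^{-2\omega}.\tag{9}$$

Let $\Pi$ be piecewise tensor polynomial interpolation at $Y_L$, of degree $m$ in each variable, on the cubes of side $1/L$. The standard local estimates and $\ell^2\subset\ell^p$ give
$$\|v-\Pi v\|_{L_p}\lesssim L^{n\theta-\sigma}|v|_{H^\sigma},\qquad \|\Pi v\|_{L_p}\lesssim L^{-n/p}\|v\|_{\ell^p(Y_L)}.$$
The operator $\Delta_i=A_{i+1}-A_i$ maps $L_2(0,1)$ to $L_p(0,1)$ with norm $O(2^{i\theta})$, also for Banach-valued functions. By Poincaré's inequality, $\|\Delta_iv\|_{L_p}\lesssim2^{i\theta-i}\|v'\|_{L_2}$. Writing $\Delta_iU=\Delta_i(U-\Pi U)+\Pi\Delta_iU$ and using (9), we obtain
$$\|\Delta_iU\|_{L_p(Q)}\lesssim(2^iL^n)^\theta\big(L^{-\sigma}+2^{-i}L^{-n/2}M^{-\omega}\big).\tag{10}$$

**Step 2: Choice of grids.** We may assume $N=2^{Id}$. For $0\le i<I$, put
$$N_i=N\big((1+i)^{-2}+(I-i)^{-2}\big),\qquad L_i=\big\lfloor(2^iN_i^\omega)^{1/(d\omega+1)}\big\rfloor,\qquad M_i=\lceil N_i/L_i^n\rceil.$$
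Since $N_i\ge2^{id}$, we have $L_i^d\le N_i$ and thus $M_i\ge L_i$. The set
$$X_N=X(2^I,2^I)\cup\bigcup_{i<I}X(M_i,L_i)$$
has $O(N)$ points.

Because $\sigma=\omega+1+n/2$, the ratio of the second term in (10) to the first is at most $2^{-i}L_i^{d\omega+1}N_i^{-\omega}\le1$. With $\xi=(\sigma-n\theta)/(d\omega+1)$, it follows that
$$\|\Delta_iU\|_{L_p}\lesssim2^{i(\theta-\xi)}N_i^{-\omega\xi}.\tag{11}$$
The Bramble–Hilbert lemma on the cubes of side $2^{-I}$, with the zeros in $X(2^I,2^I)$, gives
$$\|U-A_IU\|_{L_p}\le2^{-I}\|\partial_tU\|_{L_p}\lesssim N^{\theta-\sigma/d}.$$

**Step 3: Summation.** The entries in (3) are $\sigma/d-\theta=\omega\xi-(\theta-\xi)/d$ and $\omega\xi$. We sum (11) over $i<I$.

- If $\theta<\xi$, the bound $N_i\ge N(1+i)^{-2}$ gives $O(N^{-\omega\xi})$.
- If $\theta>\xi$, the bound $N_i\ge N(I-i)^{-2}$ gives $O(N^{\theta-\sigma/d})$.
- If $\theta=\xi$, the sum is $O(I^{1+2\gamma_p}N^{-\gamma_p})$.

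Since $U-A_0U=(U-A_IU)+\sum_{i<I}\Delta_iU$, the lemma follows. ∎

## 4 Error Estimates

Fix a smooth cutoff $0\le\zeta\le1$, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$. Write $\zeta_r=\zeta(\cdot/r)$. Then $|f\cdot\nabla\zeta_r|\lesssim1$ uniformly in $r$.

**Proposition 1.** *If $\mathcal S\ne\emptyset$, then (2) does not hold on $H^\sigma(\Omega)$ for any $p,q\in[1,\infty]$.*

*Proof.* Let $\phi\in H^\sigma$ be a principal eigenfunction and put $u_r=(1-\zeta_r)\phi$. This function vanishes near $0$, and $Du_r=-(f\cdot\nabla\zeta_r)\phi=O(r)$ uniformly. On the other hand, $\|u_r\|_{L_p}\to\|\phi\|_{L_p}>0$ as $r\to0$. ∎

The residual must therefore be weighted near the equilibrium. Put
$$\nu=\kappa_p+\frac dp,\qquad S_j=\{2^{-j-1}<|x|\le2^{-j}\},\qquad \|F\|_{p,*}=\sum_{j\in\mathbb Z}2^{j\nu}\|F\|_{L_p(\Omega\cap S_j)}.$$

**Theorem 1 (Stability).** *Let $1\le p\le\infty$. If $g\in H^\sigma(\Omega)$ and $g(x)=o(|x|^{\kappa_p})$ at $0$, then*
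$$\operatorname{dist}_p(g,\mathcal N)\lesssim\|Dg\|_{p,*}.$$

*Proof.*

**Step 1: Reduction.** As $r\to0$, we have $(1-\zeta_r)g\to g$ in $L_p$ and
$$\|(f\cdot\nabla\zeta_r)g\|_{p,*}\lesssim r^{-\kappa_p}\sup_{|x|\le r}|g|\to0.$$
So we may assume that $g$ vanishes near $0$. By extension and mollification, which converge in $H^\sigma\subset C^1(\overline\Omega)$, we may also assume $g\in C^\infty(\mathbb R^d)$.

Let $\epsilon>0$. Multiply $Dg$ by a cutoff that equals $1$ on $\overline\Omega$ and is supported close enough to it. This gives $F\in C^\sigma$, with compact support in $K\setminus\{0\}$, such that $F=Dg$ on $\Omega$ and
$$\sum_j2^{j\nu}\|F\|_{L_p(S_j)}\lesssim\|Dg\|_{p,*}+\epsilon.$$

**Step 2: Solving $Dv=F$.** By Lemma 1, we can write $F=F_++F_-$ with $F_\pm\in C_c^\sigma(O_\pm)$ and $|F_\pm|\le|F|$.

Since $f$ is bounded, there is a smooth $\Xi\ge0$, vanishing near $\overline\Omega$, whose time integral is at least $1$ on every orbit segment joining $\overline\Omega$ and the complement of $K$. Let $\Theta$ be smooth, with $0\le\Theta\le1$, $\Theta(0)=1$ and $\Theta=0$ on $[1,\infty)$. For $x\in\overline\Omega$, define
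$$v_\pm(x)=\pm\int_0^\infty e^{\pm\lambda t}F_\pm(s_{\mp t}x)\,\Theta\Big(\int_0^t\Xi(s_{\mp t'}x)\,dt'\Big)dt.$$
If the integrand is nonzero, the segment between $x$ and $z=s_{\mp t}x$ lies in $K$, and $z\in\operatorname{supp}F_\pm\subset O_\pm$. Hence $t<T_\pm(z)$, and the integration is over a fixed bounded interval. It follows that $v_\pm\in C^\sigma(\overline\Omega)$ and that $v_\pm$ vanishes near $0$.

Differentiating along the flow and using $\Xi=0$ on $\Omega$ gives $Dv_\pm=F_\pm$. Therefore $g-v_+-v_-\in\mathcal N$.

**Step 3: The bound.** Split $F_\pm$ over the shells $S_j$. On $S_j$ we have $T_\pm\le t_j:=a_\pm^{-1}\log(C_12^{j+1})$. Minkowski's inequality and the Jacobian estimate in (5) give
$$\|v_\pm\|_{L_p(\Omega)}\lesssim\sum_j\|F\|_{L_p(S_j)}\int_0^{t_j}e^{\pm\eta_pt}\,dt\lesssim\sum_j2^{j\nu}\|F\|_{L_p(S_j)},$$
because $\pm\eta_p\le\nu a_\pm$ and $\nu>0$. Letting $\epsilon\to0$ finishes the proof. ∎

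Under (R$_p$), we put $k=\lfloor\kappa_p\rfloor$ and fix $\beta$ with $\kappa_p<\beta<\min(k+1,\mu)$. Then $H^\sigma\subset C^{k,\beta-k}$. Let $J$ denote the Taylor polynomial of degree $k$ at $0$. We say that $Z$ *resolves* $B(x,r)$ if every point of $\Omega\cap B(x,r)$ is within $\epsilon_0r$ of $Z$. The constant $\epsilon_0$ is fixed in the next proof.

**Lemma 3.** *Let $r$ be small and $u\in\mathcal N_Z$.*

*(a) If $x\in\Omega$ and $Z$ resolves $B(x,r)$, then*
$$|Du(x)|\lesssim(|x|+r)\,r^{\mu-1}\|u\|_{H^\sigma(\Omega\cap B(x,r))}.$$

*(b) Assume (R$_p$) and $\|u\|_{H^\sigma}\le1$, and let $Z$ resolve $B(0,r)$. Then, for $|\alpha|\le k$ and $|x|\le r$,*
$$|\partial^\alpha u(0)|\lesssim r^{\mu-|\alpha|},\qquad|Du(x)|\lesssim r^\mu,\qquad|D(u-Ju)(x)|\lesssim r^{\mu-\beta}|x|^\beta.$$

*Proof.* For (a), let $W\subset\Omega\cap B(x,r)$ be a cone with vertex $x$, radius $r$ and fixed aperture. For (b), let $x=0$ and $W=B(0,r)$. Write $[F]$ for the $H^\sigma$ norm of $F(x+r\,\cdot)$ on $(W-x)/r$.

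If $\epsilon_0$ is small, the rescaled set $Z\cap W$ contains a small perturbation of a fixed unisolvent set for polynomials of degree $m$. The Bramble–Hilbert lemma then gives the sampling inequality
$$[F]\lesssim r^\mu|F|_{H^\sigma(W)}+\max_{Z\cap W}|F|.\tag{12}$$
Let $A=\|u\|_{H^\sigma(W)}$. Write $u=P+v$, where $P$ is a polynomial of degree at most $m$ and $[v]\lesssim r^\mu A$. Then
$$|Dv|\lesssim(|x|+r)r^{\mu-1}A\ \text{ on }\overline W,\qquad |DP|_{H^\sigma(W)}\lesssim\|P\|_{H^{\sigma+1}(W)}=\|P\|_{H^\sigma(W)}\lesssim A.$$
Since $DP=-Dv$ on $Z\cap W$, (12) yields $[DP]\lesssim(|x|+r)r^{\mu-1}A$. This proves (a) and the middle estimate in (b).

For the other two estimates, use the rescaled variable $z\in B(0,1)$. The operator becomes $D_r=f_r\cdot\nabla-\lambda$, where $f_r(z)=f(rz)/r=Ez+O(r)$ in $C^\sigma$. We have $|f_r(z)|\lesssim|z|$. Apply Taylor's formula to the three terms of
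$$D_ru=D_rP+D_r(Jv)+D_r(v-Jv).$$
This gives $D_ru=\pi+O(r^\mu|z|^\beta)$, where $\pi$ is a polynomial of degree at most $k$ with coefficients $O(r^\mu)$. Since $D_r(u-Ju)=O(|z|^\beta)$, we have $\pi=JD_r(Ju)$.

The polynomial $Ju$ has only terms of degrees $2,\dots,k$. On such polynomials, $JD_r$ is an $O(r)$ perturbation of $Ez\cdot\nabla-\lambda$. The eigenvalues of the latter operator are $\sum_i\alpha_i\lambda_i-\lambda\ne0$. Hence $Ju$ has coefficients $O(r^\mu)$ in the variable $z$, and $D_r(Ju)-\pi=O(r^\mu|z|^{k+1})$. Scaling back proves (b). ∎

**Corollary 1.** *Assume (R$_\infty$). All elements of $\mathcal S$ agree at every point whose forward or backward orbit stays in $\Omega$. In the nodal case, $\mathcal N=\{0\}$.*

*Proof.* Let $u\in\mathcal N$. Lemma 3(b) applies for every small $r$, so $Ju=0$ and $u=O(|x|^\beta)$. If $s_{\pm t}x\in\Omega$ for all $t\ge0$, then (5) and $\beta>\kappa$ give $u(x)=e^{\mp\lambda t}u(s_{\pm t}x)\to0$. ∎

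In the nodal case, the left side of (6) is thus the ordinary error $\|h-h_Z^*\|_{L_p}$. At a saddle, the exact eigenfunction close to the computed one may depend on $Z$. For $p=\infty$, however, (6) still bounds $|h-h_Z^*|$ itself on the stable and unstable sets in $\Omega$.

**Lemma 4.** *Let $2\le p\le\infty$ and assume (R$_p$). Let $r$ be small and let $Z$ resolve $B(0,r)$. Let $\mathcal I$ be the set of inner boxes with $|x_b|\ge r/2$, let $\mathcal O$ be any finite set of outer boxes, and put $\chi=\sum_{b\in\mathcal I\cup\mathcal O}\chi_b$. If $u\in\mathcal N_Z$ and $\|u\|_{H^\sigma}\le1$, then*
$$\begin{aligned}\operatorname{dist}_p(u,\mathcal N)\lesssim{}& r^{\mu-\kappa_p}+\sum_{b\in\mathcal I}\ell_b^{-\kappa_p}\operatorname{osc}_pU_b+\Big(\sum_{b\in\mathcal O}\big(\ell_b^{d/p-1}\operatorname{osc}_pU_b\big)^2\Big)^{1/2}\\&+\|(1-\chi)Du\|_{L_p(\Omega\setminus B(0,R/2))}.\end{aligned}\tag{13}$$

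*Proof.* Define $v_b\in H^\sigma(V_b)$ by $v_b\circ\Phi_b=e^{\lambda\tau_bt}(U_b-A_0U_b)$. By (7), $Dv_b=Du$ on $V_b$. Moreover $\|v_b\|_{L_p}\lesssim\ell_b^{d/p}\operatorname{osc}_pU_b$. Set
$$g=u-\zeta_rJu-\sum_{b\in\mathcal I\cup\mathcal O}\chi_bv_b.$$
Then $g\in H^\sigma(\Omega)$, $g=O(|x|^\beta)$ at $0$, and
$$Dg=\big[(1-\chi)Du-D(\zeta_rJu)\big]-\sum_{b\in\mathcal I\cup\mathcal O}(f\cdot\nabla\chi_b)v_b.$$

We have $\chi=0$ for $|x|\le r/4$ and $\chi=1$ for $r\le|x|\le R/2$. On $B(0,r)$ the bracket is $O(r^{\mu-\beta}|x|^\beta)$. Indeed, the last estimate of Lemma 3(b) applies for $|x|\le r/8$, and the first two apply on the rest. Since $\beta>\kappa_p$, this region contributes $O(r^{\mu-\kappa_p})$ to $\|Dg\|_{p,*}$. Outside $B(0,r)$, the bracket contributes the last term of (13).

Next, $|f\cdot\nabla\chi_b|\lesssim1/\tau_b$. The weight on an inner box is comparable to $\ell_b^{-\nu}$, which gives the first sum. On outer boxes the weight is bounded, so bounded overlap and $\ell^2\subset\ell^p$ give the second sum.

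The same quantities bound $\|u-g\|_{L_p}$. Theorem 1 applied to $g$ proves (13). ∎

We can now estimate the error in terms of the fill distance $\rho=\sup_{x\in\Omega}\min_{z\in Z}|x-z|$.

**Theorem 2 (Scattered Points).**

*(i) Assume (R$_\infty$). If $\rho$ is small, then $\mathcal E_\infty(Z)\lesssim\rho^{\mu-\kappa}$. Consequently,*
$$\operatorname{dist}_\infty(h_Z^*,\mathcal S)\lesssim C_e\,\rho^{\,m+1-d/2-\kappa}\|h\|_{\mathcal H}.$$

*(ii) In the nodal case, assume (R$_2$), and suppose that the eigenvalues minimizing $|\operatorname{Re}\lambda_i|$ are semisimple. If the points of $Z$ are at least $\delta$ apart, with $\delta$ small, then $\mathcal E_1(Z)\gtrsim\delta^{\mu-\kappa}$. Hence $\mathcal E_p(Z)\asymp\rho^{\mu-\kappa}$ for quasi-uniform $Z$ and every $p\in[1,\infty]$.*

*Proof.*

**Step 1: Upper bound.** Let $u\in\mathcal N_Z$ have norm at most $1$, and put $r=\rho/\epsilon_0$. Then $Z$ resolves every ball of radius $r$. We use Lemma 4 with $\mathcal O=\emptyset$. By Lemma 3(a), the last term of (13) is $O(r^{\mu-1})$.

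Let $b\in\mathcal I$. For fixed $y$ and $z$, the set of $t$ with $|\Phi_b(t,y)-z|<r$ has measure $O(r/\ell_b)$. Thus (7), Lemma 3(a) and the Cauchy–Schwarz inequality give
$$\operatorname{osc}_\infty U_b\lesssim\ell_br^{\mu-1}\sup_y\Big(\int_0^1\|u\|^2_{H^\sigma(B(\Phi_b(t,y),r))}\,dt\Big)^{1/2}\lesssim\ell_b^{1/2}r^{\mu-1/2}.$$
Since $\kappa\ge1$, we have $\sum_{\mathcal I}\ell_b^{1/2-\kappa}\lesssim r^{1/2-\kappa}$. This proves (i).

**Step 2: A function with zero data.** Replacing $(f,\lambda)$ by $(-f,-\lambda)$ if necessary, assume that $0$ is a sink, and put $a=a_-$. Near $0$,
$$-C\le\tfrac d{dt}\log|s_tx|\le-a+C|s_tx|.$$
Together with (5), this gives $|s_tx|\lesssim e^{-at}|x|$ on $\Omega$.

The open ball $B(0,\delta/2)$ contains at most one point of $Z$. So for some $r\in\{\delta/8,\delta/4\}$, the annulus $r<|x|<2r$ contains none. Fix a nonzero $\psi\in C_c^\infty(1,1+\epsilon)$ with $\psi\ge0$ and $\epsilon$ small, and let
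$$u(x)=\int_0^\infty e^{-\lambda t}\psi(|s_tx|/r)\,dt.$$
Then $Du=-\psi(|x|/r)$, and $u=0$ near $0$. Hence $u\in\mathcal N_Z$.

**Step 3: Its Sobolev norm.** The variational equation has coefficient matrix $E+O(e^{-at})$, so its transition matrix from time $t'$ to time $t$ is $O(e^{-a(t-t')})$. It follows by induction that $|\partial^\alpha s_t|\lesssim e^{-at}$ for $1\le|\alpha|\le\sigma$. Indeed, for $|\alpha|\ge2$ the forcing terms contain at least two lower derivatives, and are therefore $O(e^{-2at})$.

The integrand vanishes unless $e^{-at}\gtrsim r$. For such $t$, the derivatives of $\psi(|s_tx|/r)$ up to order $\sigma$ are $O((e^{-at}/r)^\sigma)$. By (5), their support in $\Omega$ has volume $O(r^de^{-t\operatorname{tr}E})$. Hence
$$\|u\|_{H^\sigma}\lesssim r^{-\mu}\int_0^\infty e^{-a(\mu-\kappa_2)t}\,dt\lesssim r^{-\mu}.$$

**Step 4: Its size.** Let $v^\top E=\lambda'v^\top$ with $v\neq0$ and $\operatorname{Re}\lambda'=-a$. Since $G(x)=O(|x|^2)$, integration along the orbit gives
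$$e^{-\lambda't}v^\top s_tx=v^\top x+O(|x|^2)$$
uniformly in $t\ge0$. Thus $|s_tx|\gtrsim e^{-at}$ on a fixed nonempty open set.

An orbit starting in this set crosses the annulus $r<|x|<(1+\epsilon)r$ exactly once. The crossing lasts a time $O(\epsilon)$, and during it $|e^{-\lambda t}|=e^{\kappa at}\gtrsim r^{-\kappa}$. For small $\epsilon$, the argument of $e^{-\lambda t}$ varies by less than $1$ during the crossing. Also $\int\psi(|s_tx|/r)\,dt\gtrsim1$. Therefore $\|u\|_{L_1}\gtrsim r^{-\kappa}$. Since $\mathcal N=\{0\}$, this proves (ii). ∎

**Theorem 3 (Optimal Points).** *Let $\gamma_p$ be given by (3), and let $N$ be large.*

*(i) There are sets $Z_N\subset\Omega$ of at most $N$ points, independent of $p$ and $\lambda$, with the following property. If $2\le p\le\infty$, (R$_p$) holds, and*
$$m-d\theta>(d-1)\gamma_p,\tag{14}$$
*then $\mathcal E_p(Z_N)\lesssim\varepsilon_p(N)$. In particular, if $p$ is not critical,*
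$$\operatorname{dist}_p(h_{Z_N}^*,\mathcal S)\lesssim C_e\,N^{-\gamma_p}\|h\|_{\mathcal H}.$$
*For $1\le p<2$, the same conclusions hold under the hypotheses for $p=2$.*

*(ii) For every $p\in[1,\infty]$ and every $Z\subset\Omega$ with at most $N$ points, $\mathcal E_p(Z)\gtrsim N^{-\gamma_p}$.*

*Proof.*

**Step 1: The points.** It suffices to construct sets of $O(N)$ points. Put $r=N^{-\log N}$ and $\delta=N^{-1/n}$. Let $\mathcal I$ be as in Lemma 4, and let $\mathcal O$ consist of the outer boxes with $\ell_b\ge\delta$. For a box of level $j$, set
$$N_b=\lceil Nj^{-2}\rceil\quad(b\in\mathcal I),\qquad N_b=\lceil N2^{-jn}j^{-2}\rceil\quad(b\in\mathcal O).$$
The box counts of Section 3.2 give $\sum_bN_b\lesssim N$. Outside $B(0,R/2)$, the function $1-\chi$ vanishes except in a layer $\Gamma\subset\Omega$ of width $O(\delta)$ along $\partial\Omega$.

Let $Z_N$ consist of

- the sets $\Phi_b(X_{N_b})$ for $b\in\mathcal I\cup\mathcal O$;
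- $O(1)$ points resolving $B(0,r)$;
- $O(\delta^{-n})=O(N)$ points resolving $B(x,\delta)$ for every $x\in\Gamma$.

**Step 2: Upper bound.** Let $u\in\mathcal N_{Z_N}$ have norm at most $1$. We estimate the four terms of (13). The first decays faster than any power of $N$. By (7), Lemma 2 applies to each $U_b$, and $\varepsilon_p(N_b)\le(N/N_b)^{\gamma_p}\varepsilon_p(N)$.

By Lemma 3(b), $|Ju(x)|\lesssim|x|^\mu$ for $|x|\ge r/4$. Hence $|u|\lesssim\ell_b^\beta$ on $B_b$ for $b\in\mathcal I$, and (8) gives $|U_b|_{H^\sigma}\lesssim\ell_b^\beta$. The inner sum is therefore bounded by a constant times
$$\varepsilon_p(N)\sum_j2^{-j(\beta-\kappa_p)}j^{2\gamma_p}\lesssim\varepsilon_p(N).$$

For $b\in\mathcal O$ of level $j$, (8) and (14) give
$$\ell_b^{d/p-1}\operatorname{osc}_pU_b\lesssim2^{-j(m-d\theta-n\gamma_p)}j^{2\gamma_p}\,\varepsilon_p(N)\|u\|_{H^\sigma(B_b)}\lesssim\varepsilon_p(N)\|u\|_{H^\sigma(B_b)}.$$
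By bounded overlap, the outer term is $O(\varepsilon_p(N))$.

On $\Gamma$, Lemma 3(a) gives $|Du(x)|\lesssim\delta^{m-d/2}\|u\|_{H^\sigma(\Omega\cap B(x,\delta))}$. This yields $\|Du\|_{L_\infty(\Gamma)}\lesssim\delta^{m-d/2}$ and, by Fubini's theorem, $\|Du\|_{L_2(\Gamma)}\lesssim\delta^m$. By interpolation and (14),
$$\|Du\|_{L_p(\Gamma)}\lesssim\delta^{m-d\theta}\le N^{-\gamma_p}.$$
This proves (i) for $p\ge2$. For $p<2$, use Hölder's inequality and $\gamma_p=\gamma_2$.

**Step 3: Reduction of the lower bound.** Fix one box $b$, and put $X=\Phi_b^{-1}(Z\cap V_b)$. Call $U\in C_c^\infty(Q)$ *admissible* if $\partial_tU=0$ on $X$ and $U=0$ for $t<1/4$. Defining $u\circ\Phi_b=e^{\lambda\tau_bt}U$ and extending by zero gives $u\in\mathcal N_Z$.

In the same coordinates, an element of $\mathcal N$ corresponds to a function $g(y)$ independent of $t$. Restricting to $t<1/4$ shows that $\|g\|_{L_p(Q)}\le4\|U-g\|_{L_p(Q)}$, and so $\|U\|_{L_p}\le5\|U-g\|_{L_p}$. Hence, for every nonzero admissible $U$,
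$$\mathcal E_p(Z)\gtrsim\|U\|_{L_p}/\|U\|_{H^\sigma}.\tag{15}$$
For $p\ge2$, a bump in a cube of side comparable to $N^{-1/d}$ that avoids $X$ gives $\mathcal E_p(Z)\gtrsim N^{\theta-\sigma/d}$. It remains to obtain the second entry of (3), which is the smaller one when $p\le2$.

**Step 4: Functions supported in tubes.** Put $L=\lceil N^{\omega/(d\omega+1)}\rceil$ and $M=N/L^n$. Then $M/L\to\infty$ and
$$M^\omega\le L^{\omega+1}=L^{\sigma-n/2}.$$
Divide $Q$ into $L^n$ open tubes parallel to the $t$-axis, of transverse side $1/L$. At least half of them contain at most $2M$ points of $X$. Fix such a tube, with points $(t_i,y_i)$.

Let $r_0=1/(800M)$ and $\Lambda=\bigcup_i[t_i-2r_0,t_i+2r_0]$, so that $|\Lambda|\le1/100$. Define
$$\vartheta(t)=t-|\Lambda\cap(-\infty,t]|,\qquad \varphi(t)=\big(\tfrac18-|\vartheta(t)-\tfrac12|\big)_+.$$
The function $\varphi$ is $1$-Lipschitz and constant on each interval of $\Lambda$. It is supported in $[0.37,0.64]$ and is at least $1/16$ on $[0.45,0.55]$.

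Let $r_j=2^jr_0$, and choose $I$ with $r_I\le1/L<2r_I$. Let $\varphi_j$ be the mollification of $\varphi$ with radius $r_j$. Then
$$|(\varphi_j-\varphi_{j+1})^{(l)}|\lesssim r_j^{1-l},\qquad 0\le l\le\sigma.$$
Choose smooth functions $0\le\psi_j\le1$ on $\mathbb R^d$, equal to $1$ near the points $(t_i,y_i)$ and supported within $3r_j$ of them, with $|\partial^\alpha\psi_j|\lesssim r_j^{-|\alpha|}$. They are obtained by mollifying the indicator of the $2r_j$-neighborhood of the points, so no separation is needed. Finally, let $g(y)\ge0$ be a fixed bump rescaled to the cross-section of the tube, and put
$$U(t,y)=g(y)\Big[\varphi_I(t)+\sum_{j<I}\psi_j(t,y)\big(\varphi_j(t)-\varphi_{j+1}(t)\big)\Big].$$

Near $(t_i,y_i)$ the bracket telescopes to $\varphi_0$, which is constant there. Thus $U$ is admissible for large $N$. The bracket differs from $\varphi$ by $O(1/L)$, so $\|U\|_{L_p}\gtrsim L^{-n/p}$. Since $\operatorname{supp}\psi_j$ has volume $O(Mr_j^d)$ and $m>d/2$,
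$$\|U\|_{H^\sigma}\lesssim L^{\sigma-n/2}+\sum_{j<I}r_j^{-m}(Mr_j^d)^{1/2}\lesssim L^{\sigma-n/2}+M^\omega\lesssim L^{\sigma-n/2}.$$

For $p\ge2$, (15) now gives $\mathcal E_p(Z)\gtrsim L^{-(\sigma-n\theta)}$. For $p\le2$, add these functions over all tubes with at most $2M$ points. Their supports are disjoint, so the sum has $L_1$ norm $\gtrsim1$ and $H^\sigma$ norm $\lesssim L^\sigma$. In both cases,
$$\mathcal E_p(Z)\gtrsim N^{-\omega(\sigma-n\theta)/(d\omega+1)}.$$
This proves (ii). ∎

**Remark 1.** We always have $\gamma_p>m/d-\theta$. For the second entry of (3), this inequality is equivalent to $d\omega(1+\theta)>m-d\theta$, which follows from $d\omega-m=(d-1)(m-d/2)>0$.

Condition (14) is used only near $\partial\Omega$. Since $\gamma_p\le\sigma/d-\theta$, it holds whenever $m+1>d(1+\theta)$. Thus $m\ge d$ suffices for $p\le2$, and $m\ge3d/2$ suffices for all $p$. For $d=2$ it always holds: the only remaining case, $m=2$ and $p=\infty$, reads $1>15/16$.

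**Remark 2.** The lower bounds are worst-case statements for a given set $Z$, but their test functions also arise from Koopman problems. Let $\lambda$ and $\phi$ be real, with $\nabla\phi\ne0$ on $\overline\Omega$. Scale one of the functions $u$ above to a small fixed $H^\sigma$ norm, and put
$$\tilde f=f-\frac{Du}{|\nabla(\phi+u)|^2}\,\nabla(\phi+u).$$
Then $\tilde f$ is bounded in $W_2^m$ and agrees with $f$ on $Z$ and near $0$. It has the principal eigenfunction $\phi+u$. The method returns the same output for $f$ and $\tilde f$.

## 5 Examples

### 5.1 Planar Saddles

For $f=(x_1,-x_2)$ and $\lambda=1$, every function $x_1F(x_1x_2)$ with $F$ smooth and $F(0)=1$ is a principal eigenfunction. This is why the error at a saddle is measured against $\mathcal S$.

For any planar saddle, both eigenvalues have $\kappa_p=1$ for every $p$. Theorems 2(i) and 3 therefore apply for all $m\ge2$ under (A1) and (A2) alone. This includes the first three vector fields studied in [5], on domains that isolate the saddle. Scattered points give the uniform order $\rho^{m-1}$. The exponents of $N^{-1}$ compare as follows.

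| Norm | Conditional bound (1), with $q=p$ | Exact optimal exponent |
|---|---|---|
| $L_2$ | $\dfrac m2$ | $\dfrac m2+\dfrac14-\dfrac1{4m}$ |
| $L_\infty$ | $\dfrac m2-\dfrac12$ | $\dfrac m2-\dfrac1{8m}$ |

### 5.2 A Stable Node

Let $d=2$, let $E$ have eigenvalues $-1$ and $-5/2$, and let $\Omega$ be forward invariant. Take $\lambda=-5/2$ and $m=4$. Then $\kappa=5/2$ and $\kappa_2=13/4<\mu=4$, and $\lambda$ is nonresonant.

On $N$ quasi-uniform points, (1) would give an order between $N^{-3/2}$ and $N^{-2}$, depending on $q$. By Theorem 2, the true worst-case order is $N^{-3/4}$. On the points $Z_N$, the same method has $L_2$ error $O(N^{-35/16})$, and no set of $N$ points has a better worst-case order.

## 6 Conclusion

We have replaced the conditional error estimate of [5] by estimates that rest on a proved stability theorem. On quasi-uniform points at a sink or source, the order is set by the amplification of residuals near the equilibrium. Grading the points toward the equilibrium removes this loss. Sampling more densely along trajectories than across them then gives the optimal exponent $\gamma_p$.

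Three questions remain open: the exact logarithmic factor at the critical $p$, the exact quasi-uniform order at saddles, and the rate at which the method approaches the particular minimum-norm eigenfunction of a saddle.
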